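# Wireless Max–Min Utility Fairness With Monotonic Constraints by a Direct Ascent Argument

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zheng, Hong, Tan, Hsieh, and Lee showed that a normalized fixed-point algorithm solves max–min fairness problems with competitive utilities and monotonic constraints, provided that the update mapping satisfies Krause's boundedness and strict monotonicity conditions. Their proof invokes Krause's nonlinear Perron–Frobenius theorem. This paper gives a short, self-contained proof under the same hypotheses, with no projective metric and no fixed-point theorem. On the normalized power vectors, an update either raises the worst utility, or preserves it without raising any user's power. The cluster point of least total power is therefore a fixed point, and inspecting one user shows that it is the only optimizer. A short addition recovers Krause's theorem itself. We also show that these hypotheses do not imply geometric convergence, and that geometric convergence does hold for positive concave mappings with a bounded feasible set.**

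***Index Terms*— Max-min utility fairness, power control, ascent method, nonlinear Perron-Frobenius theory.**

## I. Introduction

Users of a shared wireless channel compete through interference, so that one user's gain in transmit power is a loss for the others. A standard way to settle this conflict is to maximize the utility of the worst user. This approach goes back to the balancing of signal-to-interference ratios (SIRs) in [1], and it leads naturally to eigenvalue problems.

In [2], a normalized fixed-point iteration was analyzed for standard interference mappings under a monotone norm constraint. In [3], Zheng *et al.* treated competitive utilities under general monotonic constraints, which need not be convex. Their main result [3, Th. 3] says that, under two conditions on the update mapping, a conditional eigenvalue problem has exactly one solution, the iteration converges to it, and it is max-min optimal. They prove that an optimizer must be an eigenvector, and they obtain existence, uniqueness, and convergence from a theorem of Krause [4]. The established proofs of such theorems use contraction in Hilbert's projective metric [5]–[7].

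In this work, we prove [3, Th. 3] under its original hypotheses by following the objective value along the algorithm. Two facts suffice. First, a normalized update never lowers the objective, and if the objective stalls, then no power increases. Second, a fixed point is strictly better than every other feasible vector. Each fact takes a few lines, and they are joined by selecting the cluster point that uses the least total power. We use no result of [3] or [4], and no analysis beyond continuity and compactness in $\mathcal R^L$.

Section II reviews the existing approach and credits the ideas that we borrow. Section III presents the new argument. Section IV examines the convergence rate in two case studies, Section V gives a numerical example, and Section VI concludes. The proofs are collected in the Appendix, and Appendices A–D form the entire proof of the main theorem.

*Notations:* $\mathcal R_+^L$ is the nonnegative orthant. We write $\mathbf x\le\mathbf y$ if $x_i\le y_i$ for all $i$, and $\mathbf x<\mathbf y$ if $x_i<y_i$ for all $i$. A vector $\mathbf x>\mathbf 0$ is called positive. The all-one vector is $\mathbf 1$, and the $j$-th unit vector is $\mathbf 1_j$. The total power of $\mathbf p$ is $\sum_i p_i$.

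## II. Brief Review of Nonlinear Perron-Frobenius Theory and Existing Proofs

A *scale* is a function $\beta:\mathcal R_+^L\to\mathcal R_+$, not identically zero, such that $\beta(\lambda\mathbf p)=\lambda\beta(\mathbf p)$ for $\lambda\ge0$ and $\beta(\mathbf p)\le\beta(\mathbf q)$ for $\mathbf p\le\mathbf q$. Let $\mathcal U=\{\mathbf p\ge\mathbf 0:\beta(\mathbf p)=1\}$. Krause's conditions on a mapping $\mathbf T:\mathcal R_+^L\to\mathcal R_+^L$ are the following.

- **(i)** For some $a,b>0$ and $\mathbf e>\mathbf 0$, we have $a\mathbf e\le\mathbf T(\mathbf p)\le b\mathbf e$ throughout $\mathcal U$.
- **(ii)** If $\mathbf p,\mathbf q\in\mathcal U$, $0\le\lambda\le1$, and $\lambda\mathbf p\le\mathbf q$, then $\lambda\mathbf T(\mathbf p)\le\mathbf T(\mathbf q)$. If also $\lambda<1$, then $\lambda\mathbf T(\mathbf p)<\mathbf T(\mathbf q)$.

In [3], the strict part of (ii) carries the proviso $\lambda\mathbf p\ne\mathbf q$. This holds automatically, since $\beta(\lambda\mathbf p)=\lambda<1$.

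The conditional eigenvalue problem asks for $(\tau,\mathbf p)$ such that

$$\mathbf T(\mathbf p)=\frac1\tau\,\mathbf p,\qquad \tau\in\mathcal R,\quad \mathbf p\in\mathcal U. \tag{1}$$

The associated iteration, which is Algorithm 1 of [3], is

$$\mathbf p(t+1)=\mathbf p(t)^+,\qquad\text{where}\quad \mathbf p^+\triangleq\frac{\mathbf T(\mathbf p)}{\beta(\mathbf T(\mathbf p))}. \tag{2}$$

**Theorem 1 [4]:** Let $\beta$ be a scale and let $\mathbf T$ satisfy (i) and (ii). Then (1) has exactly one solution $(\tau^*,\mathbf p^*)$, and $\tau^*>0$. Moreover, $\mathbf p(t)\to\mathbf p^*$ whenever $\mathbf p(0)\ge\mathbf 0$ and $\beta(\mathbf T(\mathbf p(0)))>0$.

We do not use Theorem 1. It is recovered from our argument in Appendix E.

The shortest route known to us from the literature goes as follows (cf. [5]–[7]). One checks that

$$d(\mathbf p,\mathbf q)=\log\max_{i,j}\frac{p_iq_j}{p_jq_i}$$

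is a metric on the positive part of $\mathcal U$ and that it induces the usual topology. One then shows that (2) strictly decreases $d$ between any two distinct points of a compact invariant set. Finally, one applies a fixed-point theorem for such mappings, such as Edelstein's [8]. Recent convergence results for wider classes of mappings also rest on cone metrics [9]. To reach the fairness problem, [3] adds perturbation arguments showing that an optimizer is positive, equalizes the utilities, and lies in $\mathcal U$.

Our argument draws on other classical ideas. The smallest coordinate ratio between a vector and its image is the tool of Collatz [10] and Wielandt [11]. The closest precedent in power control is due to Vucic and Schubert [12]. For general (homogeneous) interference functions, they showed that the extreme SIRs evolve monotonically, and they gave a sufficient condition for convergence. The constancy of a monotone quantity on a cluster set is LaSalle's invariance principle [13]. Comparing two power vectors at a coordinate of extreme ratio is the uniqueness device of Yates [14].

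What we add is the combination of the equality case of Lemma 2 below with the choice of a cluster point of least total power. This makes the worst utility, a one-sided quantity, sufficient for the whole theorem.

## III. General Max-Min Utility Optimization by Ascent

### A. Problem Formulation

Consider $L$ users with power vector $\mathbf p\in\mathcal R_+^L$. The utilities $u_1,\dots,u_L$ and the constraint functions $g_1,\dots,g_K$ are continuous maps from $\mathcal R_+^L$ to $\mathcal R_+$. The problem studied in [3] is

$$\begin{aligned}&\text{maximize}&& f(\mathbf p)\triangleq\min_i u_i(\mathbf p)\\ &\text{subject to}&&\mathbf p\in\mathcal F\triangleq\{\mathbf p\ge\mathbf 0: g_k(\mathbf p)\le\bar g_k\ \text{for all }k\}.\end{aligned} \tag{3}$$

Its two assumptions are as follows.

**Assumption 1 (Competitive Utility Functions):**

- *Positivity:* $u_i(\mathbf p)$ vanishes exactly when $p_i=0$.
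- *Competitiveness:* Where $p_i>0$, the function $u_i$ strictly increases in $p_i$ and strictly decreases in every other coordinate.
- *Directional Monotonicity:* $u_i(\lambda\mathbf p)>u_i(\mathbf p)$ whenever $\lambda>1$ and $p_i>0$.

**Assumption 2 (Monotonic Constraints):**

- *Strict Monotonicity:* Each $g_k$ is nondecreasing, and $g_k(\mathbf p)<g_k(\mathbf q)$ whenever $\mathbf p<\mathbf q$.
- *Feasibility:* $\mathcal F$ contains a positive vector.
- *Validity:* Each $\mathbf p>\mathbf 0$ admits $\lambda>0$ and $k$ with $g_k(\lambda\mathbf p)\ge\bar g_k$.

The update mapping and the scale are

$$T_i(\mathbf p)=\frac{p_i}{u_i(\mathbf p)},\qquad \beta(\mathbf p)=\inf\{s>0:\mathbf p/s\in\mathcal F\}. \tag{4}$$

As in [3], $\mathbf T$ is taken to be defined on all of $\mathcal R_+^L$. Where (4) reads $0/0$, any nonnegative values consistent with (i) and (ii) are allowed, and we need no continuity there.

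### B. General Solution

Throughout this subsection, Assumptions 1 and 2 hold, $\mathbf T$ and $\beta$ are given by (4), and $\mathbf T$ satisfies (i) and (ii). The first lemma collects routine facts, which the metric approach needs as well.

**Lemma 1:** The function $\beta$ is a scale, and $\mathcal F=\{\mathbf p\ge\mathbf 0:\beta(\mathbf p)\le1\}$. There is a nonempty compact set $\mathcal C\subseteq\mathcal U$ of positive vectors such that $\mathbf p^+\in\mathcal C$ for all $\mathbf p\in\mathcal U$. The map $\mathbf p\mapsto\mathbf p^+$ is continuous on $\mathcal C$.

See Appendix A for the proof. The next lemma, proved in Appendix B, says that an update that moves the power vector either improves fairness or saves power.

**Lemma 2:** For $\mathbf p\in\mathcal C$, we have $f(\mathbf p^+)\ge f(\mathbf p)$. If equality holds, then $\mathbf p^+\le\mathbf p$.

The last lemma, proved in Appendix C, says that the algorithm can rest only at the global optimum.

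**Lemma 3:** If $(\tau,\mathbf p)$ solves (1), then $\mathbf p>\mathbf 0$ and $\tau=f(\mathbf p)>0$. Moreover, $f(\mathbf q)<f(\mathbf p)$ for every $\mathbf q\in\mathcal F$ other than $\mathbf p$.

Among the cluster points of the iteration, fairness can no longer improve. At the one of least total power, no power can be saved either. That point is therefore fixed, and Lemma 3 excludes every other cluster point. Appendix D writes this out and yields the main theorem.

**Theorem 2 (cf. [3, Th. 3]):** Let Assumptions 1 and 2 hold, let $\mathbf T$ and $\beta$ be given by (4), and let $\mathbf T$ satisfy (i) and (ii). Then:

(a) Problem (1) has exactly one solution $(\tau^*,\mathbf p^*)$, and $\tau^*>0$, $\mathbf p^*>\mathbf 0$.

(b) The vector $\mathbf p^*$ is the unique maximizer of (3), and the optimal value is $\tau^*$.

(c) For every $\mathbf p(0)\ge\mathbf 0$ with $\beta(\mathbf T(\mathbf p(0)))>0$, the iteration (2) converges to $\mathbf p^*$, and $f(\mathbf p(t))$ is nondecreasing for $t\ge2$.

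### C. Comparison With the Existing Proof

The metric, its topology, the contraction estimate, and the fixed-point theorem are no longer needed. Condition (ii) is applied once, to a vector and its own update. Unlike $d$, which couples a largest and a smallest ratio, the monotone quantity here is just the objective of (3).

The perturbation analysis of an optimizer in [3, Lemmas 1 and 3] also disappears, because we pass from an eigenvector to optimality rather than the other way. The single comparison in Lemma 3 then gives optimality, uniqueness of the eigenvector, and uniqueness of the cluster point. It also shows that the maximum in (3) is attained. This is not automatic, since Assumption 2 permits unbounded feasible sets such as $\{p_1p_2\le1\}$.

## IV. Case Studies for the Convergence Rate

The statement of [3, Th. 3] contains no rate, although the abstract of [3] describes the convergence as geometric. This section shows that a geometric rate holds in the concave setting of [3, Cor. 1] but not under the hypotheses of Theorem 2 alone. Nothing here is needed for Theorem 2.

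### A. Case Study I: Positive Concave Mappings

Geometric convergence for concave mappings is known when the scale is a monotone norm [15], and for the unnormalized iteration when a fixed point exists [16]. Appendix F gives a direct proof for any scale that vanishes only at the origin, i.e., for any bounded $\mathcal F$.

**Corollary 1:** Let Assumptions 1 and 2 hold. Suppose that $\beta$ vanishes only at $\mathbf 0$, that $\mathbf T$ is concave on $\mathcal R_+^L$, and that $\mathbf T(\mathbf p)>\mathbf 0$ for $\mathbf p\ne\mathbf 0$. Then (i) and (ii) hold, and the iterates in Theorem 2(c) satisfy $\|\mathbf p(t)-\mathbf p^*\|=\mathcal O((1-\delta)^t)$ for some $\delta\in(0,1)$.

### B. Case Study II: Two Users With Sublinear Convergence

Unnormalized iterations of standard interference functions can converge sublinearly [17]. The same can happen to (2). Take two users with the constraint $p_1+p_2\le2$, so that $\beta(\mathbf p)=(p_1+p_2)/2$, and let

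$$u_1(\mathbf p)=\frac{p_1}{\varphi(p_2)},\qquad u_2(\mathbf p)=\frac{p_2}{\varphi(p_1)},\qquad \varphi(x)=\begin{cases}1/(2-x),&0\le x\le1,\\ 2-1/x,&x\ge1.\end{cases}$$

The function $\varphi$ is continuous and strictly increasing, with values in $[1/2,2)$. The ratio $\varphi(x)/x$ equals $1/(1-(1-x)^2)$ on $(0,1]$ and $1-(1-1/x)^2$ on $[1,\infty)$, so it is strictly decreasing. Hence $\varphi(\lambda x)>\lambda\varphi(x)$ for $0\le\lambda<1$ and $x\ge0$. It follows that Assumptions 1 and 2 hold and that $\mathbf T(\mathbf p)=(\varphi(p_2),\varphi(p_1))$ satisfies (i) and (ii).

For $|s|\le1$, we have $\varphi(1+s)=1+s/(1+|s|)$. Thus (2) acts on $\mathbf p=(1+s,1-s)$ by $s\mapsto-s/(1+|s|)$. Starting from $s=1/2$, we obtain

$$\mathbf p(t)=(1,1)+\frac{(-1)^t}{t+2}\,(1,-1).$$

The error is of order $1/t$, so a geometric rate cannot be added to Theorem 2.

## V. Numerical Example

Both alternatives of Lemma 2 occur in an ordinary interference channel. Let $u_1=p_1/(p_2+1)$ and $u_2=p_2/(p_1+1)$, with the constraints $p_1\le1$ and $p_2\le3$. Corollary 1 applies, with $\mathbf p^*=(1,1)$ and $\tau^*=1/2$. From $\mathbf p(0)=(1,3)$, the iteration keeps $p_1=1$ and replaces $p_2$ by $2/(p_2+1)$.

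| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p_2(t)$ | 3 | 1/2 | 4/3 | 6/7 | 14/13 | 26/27 |
| $f(\mathbf p(t))$ | 1/4 | 1/4 | 3/7 | 3/7 | 13/27 | 13/27 |

The steps shown alternately save power and improve fairness. In particular, the objective can stall away from the optimum, which is why the proof also looks at the total power.

## VI. Conclusion

We proved the main theorem of [3], under its original hypotheses, by treating the normalized iteration as an ascent method whose ties are broken by total power. The proof uses neither a projective metric nor a fixed-point theorem, and it extends to Krause's theorem. Convergence is geometric for positive concave mappings with a bounded feasible set, but it can be sublinear under the general hypotheses.

## Appendix

### A. Proof of Lemma 1

The set $\mathcal F$ is closed, contains a positive vector, and contains every nonnegative vector below any of its members. Hence $\beta$ in (4) is finite, homogeneous, and monotone, and $\mathcal F=\{\beta\le1\}$. For $\mathbf p>\mathbf 0$, take $\lambda$ from the validity assumption. By strict monotonicity, $\mathbf p/s\notin\mathcal F$ for $s<1/\lambda$, so $\beta(\mathbf p)>0$.

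The scale is continuous at each $\mathbf p>\mathbf 0$, because

$$\beta(\mathbf p)\min_i\frac{q_i}{p_i}\le\beta(\mathbf q)\le\beta(\mathbf p)\max_i\frac{q_i}{p_i}.$$

Rescale $\mathbf e$, $a$, and $b$ in (i) so that $\beta(\mathbf e)=1$. For $\mathbf p\in\mathcal U$, we then have $a\le\beta(\mathbf T(\mathbf p))\le b$, and therefore

$$\mathbf p^+\in\mathcal C\triangleq\Big\{\mathbf q\in\mathcal U:\ \frac ab\,\mathbf e\le\mathbf q\le\frac ba\,\mathbf e\Big\}.$$

This set is compact and contains $\mathbf e$. By (4), $\mathbf T$ is continuous and positive on $\mathcal C$, so $\mathbf p\mapsto\mathbf p^+$ is continuous there. ∎

### B. Proof of Lemma 2

Let $\tau=f(\mathbf p)$ and $c=\beta(\mathbf T(\mathbf p))$. Since $u_i(\mathbf p)=p_i/T_i(\mathbf p)\ge\tau$ for all $i$,

$$\tau c\,\mathbf p^+=\tau\mathbf T(\mathbf p)\le\mathbf p. \tag{5}$$

Applying $\beta$ gives $\tau c\le1$. By (ii), $\tau c\,\mathbf T(\mathbf p^+)\le\mathbf T(\mathbf p)=c\,\mathbf p^+$, which says that $u_i(\mathbf p^+)\ge\tau$ for all $i$. If $\tau c<1$, all these inequalities are strict. Hence $f(\mathbf p^+)=\tau$ forces $\tau c=1$, and then (5) reads $\mathbf p^+\le\mathbf p$. ∎

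### C. Proof of Lemma 3

By (i), $\mathbf T(\mathbf p)>\mathbf 0$. So (1) gives $\tau>0$, $\mathbf p>\mathbf 0$, and $u_i(\mathbf p)=\tau$ for all $i$.

Let $\mathbf q\in\mathcal F$. If $\mathbf q$ has a zero entry, then $f(\mathbf q)=0<\tau$. Otherwise, choose $i$ minimizing $q_i/p_i$ and call the minimum $\lambda$. Then $\lambda\mathbf p\le\mathbf q$ with equality in entry $i$, and $0<\lambda\le\beta(\mathbf q)\le1$. Competitiveness and directional monotonicity give, in turn,

$$u_i(\mathbf q)\le u_i(\lambda\mathbf p)\le u_i(\mathbf p)=\tau.$$

The first inequality is strict unless $\mathbf q=\lambda\mathbf p$, and the second is strict unless $\lambda=1$. Hence $f(\mathbf q)<\tau$ unless $\mathbf q=\mathbf p$. ∎

### D. Proof of Theorem 2

Take any $\mathbf p(0)\ge\mathbf 0$ with $\beta(\mathbf T(\mathbf p(0)))>0$; every point of $\mathcal C$ qualifies. Then $\mathbf p(1)\in\mathcal U$, and $\mathbf p(t)\in\mathcal C$ for $t\ge2$. By Lemma 1, the set $\Omega\subseteq\mathcal C$ of cluster points of this sequence is nonempty and compact, and $\mathbf p\in\Omega$ implies $\mathbf p^+\in\Omega$. By Lemma 2, $f(\mathbf p(t))$ is nondecreasing for $t\ge2$, so the continuous function $f$ is constant on $\Omega$. The equality case of Lemma 2 now gives

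$$\mathbf p^+\le\mathbf p\qquad\text{for all }\mathbf p\in\Omega. \tag{6}$$

Choose $\mathbf p^*\in\Omega$ of least total power. By (6), $(\mathbf p^*)^+=\mathbf p^*$, so $\mathbf p^*$ solves (1) with $\tau^*=1/\beta(\mathbf T(\mathbf p^*))$.

By Lemma 3, any solution of (1) is positive and consists of the optimal value and the unique maximizer of (3). This proves (a) and (b). Every point of $\Omega$ is feasible and has the same objective value as $\mathbf p^*$, so $\Omega=\{\mathbf p^*\}$. A sequence in a compact set with only one cluster point converges, which proves (c). ∎

### E. Proof of Theorem 1

Here Assumptions 1 and 2 are not available. A scale is positive at each $\mathbf p>\mathbf 0$, since every nonnegative vector lies below a multiple of $\mathbf p$. So $\mathcal C$ is constructed as in Appendix A. For $\mathbf p,\mathbf q\in\mathcal C$, applying $\beta$ shows that $\min_i q_i/p_i\le1\le\max_i q_i/p_i$. Condition (ii) then gives

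$$\mathbf T(\mathbf p)\min_i\frac{q_i}{p_i}\le\mathbf T(\mathbf q)\le\mathbf T(\mathbf p)\max_i\frac{q_i}{p_i},$$

so $\mathbf T$ is continuous on $\mathcal C$. Define $u_i(\mathbf p)=p_i/T_i(\mathbf p)$ and $f=\min_iu_i$ on $\mathcal C$. The solutions of (1) are the fixed points of (2), with $\tau=f(\mathbf p)=1/\beta(\mathbf T(\mathbf p))>0$. Appendix B and the first paragraph of Appendix D apply unchanged. They show that $f$ is constant on $\Omega$, that (6) holds, and that $\Omega$ contains a fixed point $\mathbf p^*$.

In place of Lemma 3, we use the following implication, for a fixed point $\mathbf p$ and any $\mathbf q\in\mathcal C$:

$$f(\mathbf q)\ge f(\mathbf p)\ \Longrightarrow\ \mathbf q\ge\mathbf p. \tag{7}$$

Indeed, if the smallest ratio $\lambda=q_i/p_i$ were below $1$, then (ii) would give $\lambda T_i(\mathbf p)<T_i(\mathbf q)$, that is, $u_i(\mathbf q)<u_i(\mathbf p)=f(\mathbf p)$.

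For uniqueness, let $\mathbf p$ and $\mathbf q$ be fixed points with $f(\mathbf q)\ge f(\mathbf p)$. Then $\mathbf q\ge\mathbf p$ by (7), so $\mathbf T(\mathbf q)\ge\mathbf T(\mathbf p)$ by (ii). Applying $\beta$ gives $f(\mathbf q)\le f(\mathbf p)$, and (7) yields $\mathbf p\ge\mathbf q$. Hence $\mathbf p=\mathbf q$.

For convergence, choose $\mathbf q\in\Omega$ of greatest total power, say $\mathbf p(t_n)\to\mathbf q$. Any cluster point $\mathbf r$ of $\mathbf p(t_n-1)$ lies in $\Omega$ and satisfies $\mathbf q=\mathbf r^+\le\mathbf r$ by (6). Maximality forces $\mathbf r=\mathbf q$, so $\mathbf q$ is fixed and equals $\mathbf p^*$. Thus no point of $\Omega$ has more total power than $\mathbf p^*$, while every point of $\Omega$ dominates $\mathbf p^*$ by (7). Hence $\Omega=\{\mathbf p^*\}$. ∎

### F. Proof of Corollary 1

For $\mathbf x\le\mathbf y$ and $0<s<1$, write $\mathbf y=(1-s)\mathbf x+s(\mathbf x+(\mathbf y-\mathbf x)/s)$. Concavity and nonnegativity give $\mathbf T(\mathbf y)\ge(1-s)\mathbf T(\mathbf x)$. Letting $s\to0$ shows that $\mathbf T$ is nondecreasing. Each $\mathbf p\in\mathcal U$ satisfies $p_j\le1/\beta(\mathbf 1_j)$ for all $j$, and $p_j\ge1/\beta(\mathbf 1)$ for some $j$. So $\mathbf T$ lies between two positive vectors on $\mathcal U$, which gives (i).

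Let $\mathbf p,\mathbf q\in\mathcal U$ and $\lambda\mathbf p\le\mathbf q$ with $0\le\lambda<1$. The vector $\mathbf z=(\mathbf q-\lambda\mathbf p)/(1-\lambda)$ is nonnegative and nonzero, so

$$\mathbf T(\mathbf q)\ge\lambda\mathbf T(\mathbf p)+(1-\lambda)\mathbf T(\mathbf z)>\lambda\mathbf T(\mathbf p). \tag{8}$$

Together with monotonicity for $\lambda=1$, this gives (ii).

For the rate, choose $\kappa>0$ with $\mathbf p\ge\kappa\mathbf 1$ on $\mathcal C$, and $\delta\in(0,1)$ with $\mathbf T(\kappa\mathbf 1_j)\ge\delta b\,\mathbf e$ for all $j$. Suppose that $\mathbf p\in\mathcal C$ in (8). Since $\beta(\mathbf q)=\beta(\mathbf p)$, some $j$ has $q_j\ge p_j$, and then $z_j\ge\kappa$. Hence $\mathbf T(\mathbf z)\ge\delta\mathbf T(\mathbf p)$, and

$$\mathbf T(\mathbf q)\ge\big((1-\delta)\lambda+\delta\big)\mathbf T(\mathbf p). \tag{9}$$

By monotonicity, (9) also holds for $\lambda=1$.

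For $\mathbf p\in\mathcal C$, let $c=\beta(\mathbf T(\mathbf p))$, and let $m$ and $M$ be the smallest and largest utilities at $\mathbf p$. Then $mc\,\mathbf p^+\le\mathbf p\le Mc\,\mathbf p^+$, so $m\le1/c\le M$. Apply (9) to the pair $(\mathbf p^+,\mathbf p)$ with $\lambda=mc$, and to the pair $(\mathbf p,\mathbf p^+)$ with $\lambda=1/(Mc)$. This gives

$$(1-\delta)m+\frac\delta c\ \le\ u_i(\mathbf p^+)\ \le\ \Big(\frac{1-\delta}M+\delta c\Big)^{-1}\le\ (1-\delta)M+\frac\delta c,$$

where the last step uses the convexity of $1/x$. So each update multiplies $M-m$ by at most $1-\delta$. Finally,

$$|p_i-p_i^+|=T_i(\mathbf p)\,\Big|u_i(\mathbf p)-\frac1c\Big|\le b\,e_i\,(M-m).$$

Summing this bound over the iterates from time $t$ onward proves the claim. ∎
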